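\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\ind}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\regret}{\mathrm{Regret}}
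\newcommand{\rd}{\mathrm{round}}

\title{\huge The Price of Subquadratic Memory\\ in Contextual Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear contextual dueling bandit, a learner proposes two actions with $d$-dimensional features in each of $T$ rounds and is told which one is preferred. The known algorithms with the minimax regret $\tilde\cO(d\sqrt T)$ store a $d\times d$ matrix or the whole history, and it has been unclear whether sampling or gradient methods can do with less. We show that they cannot, and we determine the price. For any fixed $\kappa\in(0,1)$ and any horizon $T\ge d^2$ that is polynomial in $d$, the minimax regret is $\Theta(\sqrt d\,T^{3/4})$ for every memory budget from $\cO(d\log T)$ to $d^{2-\kappa}$ bits. Any polynomial improvement on this rate requires $d^2/\mathrm{polylog}(T)$ bits, while $\cO(d^2\log T)$ bits suffice for regret $\tilde\cO(d\sqrt T)$. The lower bound is unconditional. It covers randomized learners with unlimited computation, and its action sets are fixed before play. With two arms per round, the tight rate is $\Theta(T^{3/4})$. The same construction gives the same lower bound for ordinary linear contextual bandits, and shows that the Perceptron mistake bound is optimal among all online classifiers with $d^{2-\kappa}$ bits.
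\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback trains a model on comparisons between pairs of responses. The basic online model of this process is the \emph{linear contextual dueling bandit} \citep{saha2021,bengs2022}. Each prompt comes with its own set of responses, rewards are linear in $d$ known features, and comparisons follow the Bradley--Terry--Luce (BTL) model. The minimax regret is $\tilde\Theta(d\sqrt T)$. It is attained by upper confidence bound (UCB) algorithms and by FGTS.CDB, the Feel-Good Thompson sampling algorithm of \citet{li2024}.

Much of the appeal of sampling is that it might scale to models for which confidence sets are out of reach. UCB algorithms need a $d\times d$ covariance matrix, whereas FGTS.CDB is run with Langevin steps that use only gradients. These gradients, however, are sums over the entire history, so the matrix has been replaced by a larger object. In ordinary contextual bandits there have been many attempts to avoid both, by sketching \citep{kuzborskij2019}, stochastic gradient updates \citep{ding2021,fosterrakhlin2020} or ensembles \citep{janz2024}. Each of these guarantees either depends on favorable contexts, or uses $d^2$ numbers after all, or grows like $T^{3/4}$. To our knowledge, no lower bound has explained this pattern. This leads to the following question:
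\begin{center}
\textit{Can a learner with subquadratic memory achieve $\sqrt T$ regret in contextual dueling bandits,\\ and if not, what can it achieve?}
\end{center}

We answer both parts. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We prove that every learner with $d^{2-\kappa}$ bits has regret $\Omega(\sqrt d\,T^{3/4})$ at all polynomial horizons $T\ge d^2$. With two arms per round, the bound is $\Omega(T^{3/4})$. Even $d^2/\mathrm{polylog}(T)$ bits do not allow a polynomial improvement.
\item We match these bounds up to constants with an algorithm that stores one vector. A variant that also stores a matrix has regret $\tilde\cO(d\sqrt T)$. Thus the minimax regret is flat between near-linear and near-quadratic memory, and then drops to its unconstrained value (Table~\ref{tab}).
\item We extend the lower bound to linear contextual bandits with reward feedback, and to online classification with margin $\varrho$, where $d^{2-\kappa}$ bits force $\Omega(1/\varrho^2)$ mistakes. The closest earlier bound that we know, due to \citet{blanchard2024} for the feasibility problem, has exponent $2-o(1)$ only at nearly linear memory, and for randomized algorithms it is void from $d^{5/4}$ bits on.
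\item We introduce a method for proving memory lower bounds. It combines a tree of slowly rotating subspaces with a volume inequality for Gaussian matrices whose failure probability is small enough for a union bound over all memory states.
\end{itemize}

\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_\Sigma^2=x^\top\Sigma x$, and $[n]=\{1,\dots,n\}$. The unit ball of $\RR^n$ is $\BB^n$. The orthogonal projections onto a subspace $W$ and its complement are $P_W$ and $P_W^\perp$. Logarithms are natural, and tildes in asymptotic notation suppress logarithmic factors. All maps and all families of sets are jointly measurable.

\begin{table}[ht]
\caption{Memory and regret in linear contextual dueling bandits with arbitrary action sets, for large $d$ and polynomial $T\ge d^2$. The constants $\kappa\in(0,1)$ and $\alpha\in(0,1/4)$ are arbitrary.}\label{tab}
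\centering\small
\begin{tabular}{llll}
\toprule
Result & Type & Memory in bits & Regret\\
\midrule
MaxInP \citep{saha2021} & upper bound & whole history & $\tilde\cO(d\sqrt T)$\\
FGTS.CDB \citep{li2024} & upper bound & whole history & $\tilde\cO(d\sqrt T)$\\
\citet{li2024} & lower bound & unlimited & $\Omega(d\sqrt T)$\\
\midrule
Theorem~\ref{thm:upper} & upper bound & $\cO(d^2\log T)$ & $\tilde\cO(d\sqrt T)$\\
Theorem~\ref{thm:upper} & upper bound & $\cO(d\log T)$ & $\cO(\sqrt d\,T^{3/4})$\\
Corollary~\ref{cor:main} & lower bound & $d^{2-\kappa}$ & $\Omega(\sqrt d\,T^{3/4})$\\
Corollary~\ref{cor:main} & lower bound & $d^2/(\log T)^{\cO(1/\alpha)}$ & $\sqrt d\,T^{3/4-\alpha}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\noindent\textbf{Contextual dueling bandits.}
Dueling bandits with finitely many arms were formulated by \citet{yue2012}. For linear utilities, \citet{saha2021}, \citet{bengs2022} and \citet{di2024} gave confidence-based algorithms, and \citet{sahakrishnamurthy2022} reduced general preferences to online regression. \citet{li2024} adapted Feel-Good Thompson sampling \citep{zhang2022} to comparisons. We use their model and their notion of regret.

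\noindent\textbf{Scalable exploration in linear bandits.}
One line of work reduces the cost of choosing an action, through linear optimization oracles \citep{zhu2022,gopalan2026} or Langevin dynamics \citep{xu2022}. Another reduces storage. \citet{jun2017} replaced the history by the $d^2$ numbers of an online Newton step. \citet{kuzborskij2019} sketched the covariance matrix, with a regret bound that depends on its spectral tail. \citet{ding2021} used stochastic gradients under a diversity assumption on the contexts, and \citet{janz2024} analyzed ensembles of about $d\log T$ vectors. Gradient updates alone give the rate $T^{3/4}$ \citep{abe1999,fosterrakhlin2020}. This rate was known to be optimal when the dimension is at least of order $\sqrt T$. We show that, for a learner with subquadratic memory, it remains optimal when the dimension is an arbitrarily small power of $T$.

\noindent\textbf{Memory lower bounds.}
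\citet{raz2016} proved that learning parities needs quadratic memory or exponentially many samples. Over the reals, gradient descent rules out so strong a statement at moderate accuracy. \citet{sharan2019} showed that regression to accuracy $\epsilon$ with subquadratic memory needs $\Omega(d\log\log(1/\epsilon))$ samples, and \citet{dagan2019} proved quadratic space bounds for one-pass linear prediction. Following a question of \citet{woodworth2019}, superlinear query lower bounds for convex minimization were obtained by \citet{marsden2022}, \citet{blanchard2023} and \citet{chen2023}. Those bounds are small polynomials in $d$, which is not enough to change the exponent of $T$ in a regret bound. Memory--regret tradeoffs are also known for finitely many experts \citep{srinivas2022,peng2023}.

The closest work is \citet{blanchard2024}. It concerns finding a point in a convex set that contains a ball of radius $\varrho$, given a separation oracle. With $d^{1+\delta}$ bits, randomized algorithms need $d^{-2\delta}\varrho^{-2(1-4\delta)+o(1)}$ calls. For deterministic algorithms, the exponent of $1/\varrho$ is about $2(1-\delta)/(1+\delta)$. We take from that work the idea of nesting problems at many scales, so that progress at one scale forces the learner to redo the work at the others. Its analysis concerns the query vectors of the algorithm. A bandit learner need not produce any such vector, and our construction and analysis are different.

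\noindent\textbf{Other sources of ideas.}
Our tree of hidden vectors is analogous to the key tree of \citet{ggm1986}. The moment computation in Lemma~\ref{lem:moment} is a Gaussian analogue of the counting of linearly independent tuples that is familiar from linear hashing. The hypercube action sets are standard in lower bounds for linear bandits \citep{lattimore2020}, and the use of an online predictor to bound a likelihood ratio is standard in universal coding.

\section{Problem Setting}

\noindent\textbf{Linear contextual dueling bandits.}
We identify a response with its feature vector. In round $t\in[T]$, the learner is shown a nonempty compact set $\cA_t\subset\RR^d$, chooses $a_t^1,a_t^2\in\cA_t$, and observes $y_t\in\{\pm1\}$.
\begin{assumption}[Linear reward]\label{ass}
The reward of $a$ is $\la\theta_*,a\ra$ for an unknown $\theta_*\in\BB^d$. Each $\cA_t$ is contained in $\BB^d$ and has affine dimension at most $k$, where $k\in[d]$.
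\end{assumption}
The case $k=d$ is the setting of \citet{li2024} with their norm bound equal to one. The case $k=1$ includes problems with two arms per round.

\noindent\textbf{Stochastic preference model.}
Let $\mu(z)=1/(1+e^{-z})$. Given the past and the chosen pair, $y_t=1$ with probability $\mu(\la\theta_*,a_t^1-a_t^2\ra)$.

\noindent\textbf{Memory model.}
We charge only for the information that is carried from one round to the next.
\begin{definition}\label{def:learner}
An \emph{$M$-bit learner} has a state in $\{0,1\}^M$, with a fixed initial value, and a random seed of unlimited length that is independent of the environment. In round $t$, its pair of actions is a function of $t$, the seed, the state and $\cA_t$. Its next state is a function of the same data and $y_t$.
\end{definition}
Running time and working space within a round are unrestricted.

\noindent\textbf{Learning objective.}
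The regret is
\[
\regret(T)=\sum_{t=1}^T\Big[\max_{a\in\cA_t}\la\theta_*,a\ra-\frac{\la\theta_*,a_t^1\ra+\la\theta_*,a_t^2\ra}{2}\Big].
\]
We study the minimax value $\cR_M(d,k,T)=\inf\sup\EE[\regret(T)]$. The infimum is over $M$-bit learners. The supremum is over all $(\theta_*,\cA_1,\dots,\cA_T)$ that satisfy Assumption~\ref{ass} and are fixed before play.

\section{Algorithm Description}

Algorithm~\ref{alg} serves to show that our lower bound is tight, and it is assembled from known parts. It explores with the log-determinant barrier of \citet{foster2020}. It estimates with online gradient descent \citep{zinkevich2003} or the online Newton step \citep{hazan2007}. As in FGTS.CDB, the two arms are drawn independently.

For a distribution $P$ on $\cA_t$, let $\bar a(P)$ be its mean and $\Gamma(P)$ its covariance, viewed as an operator on the span of $\cA_t-\cA_t$. The map $\rd(\cdot)$ rounds each coordinate toward zero to a multiple of $T^{-3}$.

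\begin{algorithm}[ht]
\caption{Dueling with bounded memory}\label{alg}
\begin{algorithmic}[1]
\STATE Input $\gamma>0$. Set $\theta_1=0$. Set $\Sigma_0=\sqrt T I$ (first-order variant) or $\Sigma_0=I$ (second-order variant).
\FOR{$t=1,\dots,T$}
\STATE Observe $\cA_t$. Let $P_t$ maximize $\la\theta_t,\bar a(P)\ra+\gamma^{-1}\log\det\Gamma(P)$.
\STATE Draw $a_t^1,a_t^2$ independently from $P_t$, and observe $y_t$.
\STATE Set $z_t=a_t^1-a_t^2$, $\tilde z_t=\rd(z_t)$ and $g_t=(\mu(\la\theta_t,z_t\ra)-\ind\{y_t=1\})\tilde z_t$.
\STATE Set $\Sigma_t=\Sigma_{t-1}$ (first-order) or $\Sigma_t=\Sigma_{t-1}+\tilde z_t\tilde z_t^\top$ (second-order).
\STATE Project $\theta_t-10\Sigma_t^{-1}g_t$ onto $\BB^d$ in the norm $\|\cdot\|_{\Sigma_t}$, and apply $\rd$ to obtain $\theta_{t+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The first-order variant stores only $\theta_t$. The second-order variant also stores $\Sigma_t$. Every stored number has $\cO(\log T)$ bits.

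\section{Main Results}

We begin with the guarantees of Algorithm~\ref{alg}.
\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for $T\ge\max\{d,2\}$,
\[
\cR_M(d,k,T)\le
\begin{cases}
C\sqrt k\,T^{3/4}&\text{if }M\ge Cd\log T,\\
C\sqrt{kdT\log T}&\text{if }M\ge Cd^2\log T.
\end{cases}
\]
\end{theorem}

Our main theorem shows that the first of these rates cannot be improved until the memory is almost quadratic.
\begin{theorem}\label{thm:lower}
Let $T\ge d^2$ and $k\in[d]$, and let $L\ge1$ be an integer with $4^L\le T$. If
\begin{equation}\label{eq:memory}
M+d\le\frac{d^2}{2^{24}L^4\,T^{1/L}\log^2(600d)},
\end{equation}
then
\[
\cR_M(d,k,T)\ge(128L)^{-3L-3}\sqrt k\,T^{3/4}.
\]
For $k=1$, the bound holds with at most two arms in each round.
\end{theorem}

Two choices of $L$ give the phase transition.
\begin{corollary}\label{cor:main}
Let $k\in[d]$, and let $C$ be the constant in Theorem~\ref{thm:upper}.
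\begin{enumerate}[label=(\alph*)]
\item Fix $\kappa\in(0,1)$ and $K\ge2$. If $d$ is large enough, $d^2\le T\le d^K$ and $Cd\log T\le M\le d^{2-\kappa}$, then
\[
\cR_M(d,k,T)=\Theta\big(\sqrt k\,T^{3/4}\big),
\]
with constants that depend only on $\kappa$ and $K$.
\item Fix $\alpha\in(0,1/4)$. If $T\ge d^2$, $T$ is large enough in terms of $\alpha$, and $M+d\le d^2/(\log T)^{9/\alpha}$, then $\cR_M(d,k,T)\ge\sqrt k\,T^{3/4-\alpha}$.
\end{enumerate}
\end{corollary}

\begin{remark}
Since $K$ is arbitrary, no learner with $d^{2-\kappa}$ bits has regret $\mathrm{poly}(d)\cdot T^{3/4-\alpha}$, whatever the polynomial and even with two arms. For $k=d$, the second bound of Theorem~\ref{thm:upper} matches the lower bound $\Omega(d\sqrt T)$ of \citet{li2024} up to $\sqrt{\log T}$. Hence the memory needed for minimax regret is $\tilde\Theta(d^2)$ whenever $T=d^K$ with a fixed $K>2$.
\end{remark}

\begin{remark}
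The theorem places no restriction on what the state represents. If numbers are stored with $d^{o(1)}$ bits, it applies to any combination of $d^{1-\kappa}$ posterior particles or ensemble members, a sketch of rank $d^{1-\kappa}$, a replay buffer of $d^{1-\kappa}$ comparisons, and a diagonal preconditioner. In the worst case, all of these together improve on the first-order variant of Algorithm~\ref{alg} by at most a constant factor. In particular, the history used by FGTS.CDB cannot be compressed in any of these ways without losing its regret guarantee.
\end{remark}

\section{Extension to Other Feedback Models}

The obstruction does not come from preference feedback. In a \emph{linear contextual bandit}, the learner plays one action $a_t$ and observes a reward $y_t\in\{\pm1\}$ with mean $\la\theta_*,a_t\ra$. Its regret is defined as above with $a_t^1=a_t^2=a_t$.
\begin{theorem}\label{thm:reward}
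Theorem~\ref{thm:lower} also holds for linear contextual bandits.
\end{theorem}

In \emph{online classification}, the learner sees $\psi_t\in\BB^d$, predicts a sign, and then sees the true label $\xi_t\in\{\pm1\}$. Memory is measured as in Definition~\ref{def:learner}. A sequence has \emph{margin} $\varrho$ if some $\theta_*\in\BB^d$ satisfies $\xi_t\la\theta_*,\psi_t\ra\ge\varrho$ for all $t$. The Perceptron stores one vector and makes at most $1/\varrho^2$ mistakes \citep{novikoff1962}. The ellipsoid method stores a matrix and makes $\cO(d^2\log(1/\varrho))$ mistakes.
\begin{theorem}\label{thm:perceptron}
For every $\kappa\in(0,1)$ and $K\ge1$ there is $c_0>0$ such that the following holds for all large $d$ and all $\varrho\in[d^{-K},c_0/\sqrt d]$. For every randomized online classifier with at most $d^{2-\kappa}$ bits, there is a fixed sequence with margin $\varrho$ on which it makes at least $c_0/\varrho^2$ mistakes in expectation.
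\end{theorem}

\begin{remark}
The classifier in Theorem~\ref{thm:perceptron} need not predict with a halfspace. The theorem also gives a lower bound for the feasibility problem, when the oracle may choose among valid separating directions on the basis of earlier calls. In our construction $\|\theta_*\|\le1/\sqrt2$, so the set of $\theta\in\BB^d$ with $\xi_t\la\theta,\psi_t\ra>0$ for all $t$ contains a ball of radius $\varrho/2$. A feasibility algorithm becomes a classifier if we predict with its current query and, after each mistake, return $\xi_t\psi_t$ as the separating direction. Each mistake uses one call. Thus randomized algorithms with $d^{2-\kappa}$ bits need $\Omega(1/\varrho^2)$ calls in the stated range of $\varrho$, which matches gradient descent. We make no claim about minimizing a fixed convex function.
\end{remark}

\section{Overview of Proof}

This section describes the proof of Theorem~\ref{thm:lower}. Subsection~\ref{sec:instance} defines the hard instance, and Subsection~\ref{sec:masking} states the invariant that we propagate through it. Complete proofs are in the appendices. The instance is random and does not depend on the learner. It therefore suffices to bound the average regret for each fixed seed, and from now on the learner is deterministic.

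\subsection{A Tree of Rotating Subspaces}\label{sec:instance}

In dimension $\sqrt T$, the rate $T^{3/4}$ arises from $\sqrt T$ unknown signs, each attached to a reward gap of order $T^{-1/4}$. We want the learner to guess that many signs in dimension $d\ll\sqrt T$. To this end, we show it noisy linear measurements of one hidden vector $w$ and ask it for the signs of the noise. The measurements are ordered so that a learner with little memory never predicts the next ones to within the noise level.

Fix a depth $L\ge1$ and a branching number $\ell\ge1$, and define
\begin{gather*}
D=\Big\lfloor\frac{d-1}{L+1}\Big\rfloor,\qquad \eta=(32L)^{-2},\qquad\lambda=\eta d,\qquad r=\lceil\sqrt{M+d}\,\rceil,\\
\delta=\sqrt{\frac{2\lambda}{9\ell dD}},\qquad\rho_j=\eta\Big(\frac{\eta^{3/2}}{34\sqrt\ell}\Big)^j\quad(0\le j\le L).
\end{gather*}
We assume throughout that
\begin{equation}\label{eq:star}
\ell\, r\log(600d)\le\lambda.
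\end{equation}
Then $\lambda\ge6\ell\sqrt d$, so $\sqrt d\ge6(32L)^2$, and consequently
\begin{equation}\label{eq:facts}
D\ge\frac d{4L},\qquad r\le\lambda\le\frac D2,\qquad(4L+2)\lambda\le\frac D{32},\qquad\lambda\ge6\ell L.
\end{equation}

\noindent\textbf{Internal nodes.}
Consider the complete $\ell$-ary tree of depth $L$, and let $n_j=(L+1-j)D$. Draw $w$ uniformly from $\BB^{n_0}$. Each node $v$ at depth $j$ has a matrix $U_v\in\RR^{n_j\times n_0}$ with orthonormal rows, and a hidden vector $w_v=U_vw$. At the root, $U_v=I$.

Let $v$ have depth $j<L$. For $G\in\RR^{n_{j+1}\times D}$, put $C(G)=(I+\delta^2G^\top G)^{1/2}$ and
\[
R(G)=\begin{pmatrix}I&-\delta G^\top\\ \delta G&I\end{pmatrix}
\begin{pmatrix}C(G)^{-1}&0\\0&(I+\delta^2GG^\top)^{-1/2}\end{pmatrix}.
\]
This is an orthogonal matrix of order $n_j$. Independently of everything else, draw a Haar orthogonal matrix $O_0$ of order $n_j$, and matrices $G_1,\dots,G_\ell$ with independent standard Gaussian entries. The $i$-th child $vi$ of $v$ is defined by
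\[
O_i=R(G_i)O_{i-1},\qquad U_{vi}=\Pi O_iU_v,
\]
where $\Pi$ deletes the first $D$ coordinates. Thus each child is blind to $D$ directions of $w_v$, and these directions rotate slightly from one child to the next.

\noindent\textbf{Leaves.}
Fix $\epsilon>0$ with $\epsilon\sqrt D\le\rho_L$. Each leaf $v$ draws an independent uniform $\xi_v\in\{\pm1\}^D$ and sets $c_v=w_v-\epsilon\xi_v$. For $x\in\BB^D$, define the following vectors, padded with zeros to dimension $d$:
\[
\psi_v(x)=\tfrac13\big(U_v^\top x,\,-\la c_v,x\ra\big),\qquad\theta_*=\tfrac12(w,1).
\]
Both lie in $\BB^d$, because $\|w\|\le1$ and $\|c_v\|\le2$. Moreover,
\begin{equation}\label{eq:gap}
\la\theta_*,\psi_v(x)\ra=\frac\epsilon6\la\xi_v,x\ra.
\end{equation}
Let $k'=\min\{k,D\}$ and $b=\lfloor D/k'\rfloor$, and split $[bk']$ into $b$ blocks of size $k'$. The leaves are visited from left to right. Each lasts $N$ rounds, where $N$ is a multiple of $b$. For each block in turn, the action set for $N/b$ rounds consists of all $\psi_v(x)$ such that $x$ has entries $\pm1/\sqrt{k'}$ on that block and zeros elsewhere. Any rounds after the last leaf have the action set $\{0\}$.

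We generate the feedback from independent uniform variables, one per round. By \eqref{eq:gap}, the construction has the following \emph{locality} property. The state of the learner after the subtree of a node $v$ is a function of its state before that subtree, of $U_v$ and $w_v$, and of the randomness drawn inside the subtree. When we evaluate such functions at inputs that cannot occur, we extend them arbitrarily.

\subsection{Masking-Based Analysis}\label{sec:masking}

\noindent\textbf{Challenge 1: The learner does learn something.}
Gradient descent acquires partial information about $w_v$, so we cannot argue that $w_v$ stays independent of the state. We show instead that $w_v$ stays uncertain enough to hide any small shift.
\begin{definition}[Masking]
Let $S$ be a random element and $w$ a random vector. The pair $(S,w)$ is \emph{$(\rho,J,p)$-masking} if the following holds for every random element $\omega$ independent of $(S,w)$, every shift $e(\omega)$ with $\|e(\omega)\|\le\rho$, and every family of sets $E(\cdot,\cdot)$:
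\[
\PP(\omega\in E(S_0,c))\le e^{-J}\ \text{ for all fixed }(S_0,c)
\quad\Longrightarrow\quad
\PP\big(\omega\in E(S,w+e(\omega))\big)\le p.
\]
\end{definition}
Informally, an observer who knows $S$ and sees $w+e(\omega)$ gains at most $J$ nats about $\omega$. Let $m_v$ be the state of the learner on entering the subtree of $v$, and let $S_v=(U_v,m_v)$.
\begin{lemma}\label{lem:masking}
Assume \eqref{eq:star}. For every node $v$ at depth $j$, the pair $(S_v,w_v)$ is
\[
\big(\rho_j,\ (4j+2)\lambda,\ (4\ell)^je^{-\lambda}\big)\text{-masking}.
\]
In particular, it is $(\rho_L,D/32,1/2)$-masking at every leaf. This holds for any interaction at the leaves that has the locality property.
\end{lemma}

\noindent\textbf{Challenge 2: The secret fits in memory.}
The vector $w_v$ can be stored to sufficient accuracy in $\tilde\cO(d)$ bits, and any two children almost surely determine it. Counting bits is therefore not enough. We reveal $w_v$ to the learner up to an auxiliary residual $u\in\RR^D$ in the current blind directions. After a rotation, the new information is the vector $G_iu$. A learner who knew $G_i$ could solve for $u$, but $G_i$ is independent of the new frame $O_i$, and the old frame is too large to store.

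To make this precise, suppose that the learner uses $G_iu$ to produce a small set $\cL(G_iu)$ containing $u$. Then $u$ also lies in $\{u':u'\in\cL(G_iu')\}$, a set that could have been formed \emph{before} seeing $G_iu$. We prove that its volume is larger by a factor of at most $d^{\cO(r)}$, except with probability $e^{-r^2}$. Since $r^2\ge M+d$, a union bound over the $2^M$ states is affordable. Each child thus leaks only $\cO(\sqrt{M+d}\log d)$ nats through the memory, far fewer than $D$.

\noindent\textbf{Challenge 3: The sharp exponent.}
Apart from this leak, a rotation by an angle of order $\delta\sqrt d$ costs only a Jacobian factor, whose logarithm is quadratic in the angle. We can therefore afford $\ell$ rotations by angles of order $1/\sqrt\ell$. Up to factors depending on $L$, each level multiplies the number of signs by $\ell$ and divides the masking radius by $\sqrt\ell$. No power of $d$ is lost, and we end with about $1/\epsilon^2$ signs at noise level $\epsilon$. The next lemma turns them into regret.
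\begin{lemma}\label{lem:leaf}
Assume \eqref{eq:star} and $N\epsilon^2\le D/128$. Then the expected regret in each leaf is at least $N\epsilon\sqrt{k'}/24$.
\end{lemma}
For constant $L$, there are about $1/(D\epsilon^2)$ leaves, each of length about $D/\epsilon^2$. Hence $T\approx\epsilon^{-4}$, and the regret is of order $T\epsilon\sqrt k\approx\sqrt k\,T^{3/4}$.

\section{Conclusion}

We determined the minimax regret of linear contextual dueling bandits with subquadratic memory at polynomial horizons. One stored vector is as good as $d^{2-\kappa}$ bits, and the optimal $\sqrt T$ rate needs $\tilde\Theta(d^2)$ bits. The constants in the lower bound are very small, so the result should be read as asymptotic. The hard contexts change over time, and our theorems say nothing about contexts drawn independently from one distribution. It would be interesting to close the polylogarithmic gap in the location of the transition, and to find out whether masking gives comparable bounds for convex minimization.

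\appendix

\section{Proof of Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $\Delta_t=\theta_t-\theta_*$, so that $\|\Delta_t\|\le2$. A round in which $\cA_t$ is a single point has no regret. In any other round, the objective defining $P_t$ is an upper semicontinuous function of the first two moments of $P$, which range over a compact set, and it is finite somewhere. So a maximizer exists, and its covariance $\Gamma$ is invertible. Let $\bar a$ be its mean. Mixing $P_t$ with weight $\tau$ on a point $a\in\cA_t$ gives the covariance $(1-\tau)\Gamma+\tau(1-\tau)(a-\bar a)(a-\bar a)^\top$. The derivative of the objective at $\tau=0$ is nonpositive, so
\[
\la\theta_t,a-\bar a\ra\le\gamma^{-1}\big(k-\|a-\bar a\|_{\Gamma^{-1}}^2\big).
\]
Take $a$ to be an optimal action. Given the past, the expected regret of the round is
\begin{equation}\label{eq:dec}
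\la\theta_*,a-\bar a\ra\le\frac k\gamma-\frac{\|a-\bar a\|_{\Gamma^{-1}}^2}\gamma+\|a-\bar a\|_{\Gamma^{-1}}\|\Delta_t\|_\Gamma
\le\frac k\gamma+\frac\gamma4\|\Delta_t\|_\Gamma^2
=\frac k\gamma+\frac\gamma8\EE_t\la\Delta_t,z_t\ra^2,
\end{equation}
where $\EE_t$ is the conditional expectation and the equality uses the independence of the two arms.

Rounding does not increase the Euclidean norm and moves a vector by at most $T^{-2}$. Also $\|\Sigma_t\|\le5T$. Since the projection is nonexpansive,
\[
\|\Delta_{t+1}\|_{\Sigma_t}^2\le\|\Delta_t\|_{\Sigma_t}^2-20\la g_t,\Delta_t\ra+100\|\tilde z_t\|_{\Sigma_t^{-1}}^2+\cO(1/T).
\]
In both variants, $\|\Delta_t\|_{\Sigma_t}^2\le\|\Delta_t\|_{\Sigma_{t-1}}^2+\la\Delta_t,z_t\ra^2+\cO(1/T)$. Because $\mu'\ge1/10$ on $[-2,2]$, we have $\EE\la g_t,\Delta_t\ra\ge\EE\la\Delta_t,z_t\ra^2/10-\cO(1/T)$. Summing over $t$ gives
\[
\sum_{t=1}^T\EE\la\Delta_t,z_t\ra^2\le\|\Sigma_0\|+100\sum_{t=1}^T\EE\|\tilde z_t\|_{\Sigma_t^{-1}}^2+\cO(1).
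\]
The right side is $\cO(\sqrt T)$ for the first-order variant. For the second-order variant it is $\cO(d\log T)$, because $\|\tilde z_t\|_{\Sigma_t^{-1}}^2\le\log\det\Sigma_t-\log\det\Sigma_{t-1}$. Now sum \eqref{eq:dec} with $\gamma=\sqrt k\,T^{1/4}$ and $\gamma=\sqrt{kT/(d\log T)}$, respectively.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:main}}

We use Lemmas~\ref{lem:masking} and~\ref{lem:leaf}, which are proved in Appendix~\ref{app:lemmas}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
\ell=\big\lceil(\sqrt T/d)^{1/L}\big\rceil,\qquad\epsilon=\eta(128L)^{-3L}T^{-1/4}.
\]
Since $T\ge d^2$, we have $\sqrt T/d\le\ell^L\le2^L\sqrt T/d$. The bounds $\ell\le2T^{1/(2L)}$ and $r\le2\sqrt{M+d}$ show that \eqref{eq:memory} implies \eqref{eq:star}. Since $34\sqrt2\le64$,
\[
\rho_L\ge\eta\Big(\frac{(32L)^{-3}}{34\sqrt2}\Big)^L\sqrt d\,T^{-1/4}\ge\epsilon\sqrt D,
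\]
so $\epsilon$ is admissible.

Let $N$ be the largest multiple of $b$ that is at most $T/\ell^L$. As $4^L\le T$, we have $T/\ell^L\ge d\ge b$, and hence $N\ell^L\ge T/2$. Also $N\le d\sqrt T$, so $N\epsilon^2\le d\eta^2\le D/128$. The action sets have affine dimension at most $k'\le k$, and $k'\ge k/(4L)$ by \eqref{eq:facts}. Summing Lemma~\ref{lem:leaf} over the $\ell^L$ leaves gives
\[
\EE[\regret(T)]\ge\frac{T\epsilon\sqrt{k'}}{48}\ge\frac{(128L)^{-3L}}{96\sqrt L\,(32L)^2}\sqrt k\,T^{3/4}\ge(128L)^{-3L-3}\sqrt k\,T^{3/4}.
\]
This holds for every seed, on average over the instance. So for every randomized learner it holds for some fixed instance. When $k=1$, each action set has at most two elements.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (a), take $L=\lceil2K/\kappa\rceil$. Then $T^{1/L}\le d^{\kappa/2}$, so the hypotheses of Theorem~\ref{thm:lower} hold for large $d$. The upper bound is Theorem~\ref{thm:upper}.

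For (b), take $L=\lfloor\alpha\log T/(6\log\log T)\rfloor$. For large $T$ we have $L\ge1$, $4^L\le T$ and $128L\le\log T$, and therefore $(128L)^{3L+3}\le(\log T)^{6L}\le T^\alpha$. For large $T$ we also have $T^{1/L}\le(\log T)^{7/\alpha}$ and $2^{24}L^4\log^2(600d)\le(\log T)^7\le(\log T)^{2/\alpha}$. Hence \eqref{eq:memory} holds.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:reward} and~\ref{thm:perceptron}}

\begin{proof}[Proof of Theorem~\ref{thm:reward}]
Use the same instance. Locality still holds by \eqref{eq:gap}, so Lemma~\ref{lem:masking} applies. The proof of Lemma~\ref{lem:leaf} in Appendix~\ref{app:leaf} treats both kinds of feedback. The rest of the proof of Theorem~\ref{thm:lower} is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perceptron}]
Let $L=\lceil8K/\kappa\rceil$ and $\beta=\eta(\eta^{3/2}/34)^L$, so that $\rho_L=\beta\ell^{-L/2}$. Put $\epsilon=6\varrho$ and $X=\beta^2/(\epsilon^2d)$. If $c_0\le\beta/6$, then $X\ge1$. Let $\ell=\lfloor X^{1/L}\rfloor$. Then $\epsilon\sqrt D\le\rho_L$ and $\ell^L\ge2^{-L}X$. Moreover, $\ell\le d^{\kappa/4}$ and $r\le3d^{1-\kappa/2}$, so \eqref{eq:star} holds for large $d$.

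At leaf $v$, present $\psi_v(x)$ for the $D$ standard basis vectors $x$, labeled by the corresponding coordinates of $\xi_v$. The sequence has margin $\varrho$ by \eqref{eq:gap}, and locality holds. For fixed values $(S_0,c)$ of $(S_v,c_v)$, let $E(S_0,c)$ be the set of label vectors on which the learner makes fewer than $D/4$ mistakes in the leaf. With these values fixed, each prediction depends only on the earlier labels. So for uniform labels the number of mistakes is binomial with parameters $D$ and $1/2$, and $E(S_0,c)$ has probability at most $e^{-D/8}$ by Hoeffding's inequality.

Apply Lemma~\ref{lem:masking} with $\omega=\xi_v$ and the shift $-\epsilon\xi_v$. With probability at least $1/2$, the actual run has at least $D/4$ mistakes in the leaf. The expected total is at least
\[
\frac{\ell^LD}8\ge\frac{2^{-L}Xd}{32L}=\frac{2^{-L}\beta^2}{1152L}\cdot\frac1{\varrho^2}.
\]
Take $c_0=2^{-L}\beta^2/(1152L)$, and pass to a fixed sequence as before.
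\end{proof}

\section{Proof of Lemmas Used in Appendix~\ref{app:main}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:masking}}

Let $\nu$ be the uniform probability measure on $\BB^D$, and let $1\le n\le d$. We need a notion of smallness for sets of pairs $(u,Gu)$. It asks that the set be unlikely even when $G$ is known on a subspace of low dimension.
\begin{definition}\label{def:thin}
A set $\cS\subset\BB^D\times\RR^n$ is \emph{$V$-thin} if, for every subspace $W\subset\RR^D$ of dimension less than $r$ and every $H\in\RR^{n\times D}$ with $\|H\|\le3\sqrt d$,
\[
\PP\Big(\|P_W^\perp u\|\ge\tfrac1{16}\ \text{ and }\ \big(u,\ HP_Wu+\|P_W^\perp u\|\,g\big)\in\cS\Big)\le V,
\]
where $u\sim\nu$ and $g\sim\mathcal N(0,I_n)$ are independent. We write $\cS[G]=\{u\in\BB^D:(u,Gu)\in\cS\}$.
\end{definition}

The following two lemmas are proved in Appendix~\ref{app:thin}.
\begin{lemma}\label{lem:moment}
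Let $\cS$ be $V$-thin with $V\ge e^{-D}$, and let $G\in\RR^{n\times D}$ be standard Gaussian. Then
\[
\PP\big(\|G\|\le3\sqrt d\ \text{ and }\ \nu(\cS[G])>2e^rV\big)\le e^{-r^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:thin}
\begin{enumerate}[label=(\roman*)]
\item If $\cL(s)\subset\BB^D$ and $\nu(\cL(s))\le V$ for all $s\in\RR^n$, then $\{(u,s):u\in\cL(s)\}$ is $(100d)^rV$-thin.
\item Let $\omega$ be a random element, and let $f(\omega)\in\RR^n$ satisfy $\|f(\omega)\|\le\lambda/(16\sqrt d)$. Suppose that $\PP(\omega\in E(c))\le V$ for all $c\in\RR^n$, and put $h(s)=\PP(\omega\in E(s+f(\omega)))$. Then $\BB^D\times\{s:h(s)>e^{-\lambda}\}$ is $e^{2\lambda}V$-thin.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:masking}]
We use induction on the depth. At the root, $S_v$ is constant. Given $\omega$, the density of $w+e(\omega)$ is at most $(1+\rho_0)^{n_0}\le e^\lambda$ times the uniform density on the ball of radius $1+\rho_0$. So a family of sets of probability at most $e^{-2\lambda}$ is hit with probability at most $e^{-\lambda}$, as required.

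Now let $v$ have depth $j<L$, and suppose that $(S_v,w_v)$ is $(\rho,J,p)$-masking with
\[
\rho=\rho_j,\qquad J=(4j+2)\lambda,\qquad p=(4\ell)^je^{-\lambda}.
\]
By \eqref{eq:facts}, $J+2\lambda\le D$ and $p\ge e^{-\lambda}\ge e^{-d/2}$. Write $S=S_v$ and $m_0=m_v$, and let $m_i$ be the state after the subtree of the child $vi$.

\medskip\noindent\textbf{Step 1: Auxiliary residuals.}
Draw $u_0\sim\nu$ independently of everything else, and define
\[
u_i=C(G_i)^{-1}u_{i-1}\quad(i\ge1),\qquad e_i=\rho\,O_i^\top(u_i,0),\qquad c_i=w_v+e_i\quad(i\ge0).
\]
These variables exist only in the analysis. Since $C(G)^{-1}$ is a contraction, $u_i\in\BB^D$ and $\|e_i\|\le\rho$. Each $e_i$ is a function of $\omega_0=(u_0,O_0,G_1,\dots,G_\ell)$, which is independent of $(S,w_v)$. The definition of $R$ gives $O_ie_{i-1}=\rho(u_i,\delta G_iu_i)$. Therefore
\begin{equation}\label{eq:update}
c_i=c_{i-1}-\rho\delta\,O_i^\top(0,G_iu_i),\qquad w_{vi}=\Pi O_ic_{i-1}-\rho\delta\,G_iu_i.
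\end{equation}
Let $Y_i=(S,m_{i-1},O_i,c_{i-1})$. For $V>0$, define the probability of locating the residual:
\[
\pi_i(V)=\sup_{\cL}\ \PP\big(u_i\in\cL(S,m_i,O_i,c_i)\big),
\]
where $\cL$ ranges over families of subsets of $\BB^D$ with $\nu$-measure at most $V$. The function $\pi_i$ is nondecreasing.

\medskip\noindent\textbf{Step 2: Going back one child.}
We claim that for $i\in[\ell]$, $V\ge e^{-D}$, and every family $\cS_Y$ of $V$-thin sets indexed by the values $Y$ of $Y_i$,
\begin{equation}\label{eq:transfer}
\PP\big((u_i,G_iu_i)\in\cS_{Y_i}\big)\le\pi_{i-1}\big(2e^{r+\lambda/\ell}V\big)+2p.
\end{equation}
Let $\mathrm{Bad}(Y)$ be the set of matrices $G$ with $\|G\|\le3\sqrt d$ and $\nu(\cS_Y[G])>2e^rV$. For fixed $(S_0,c)$, put
\[
E(S_0,c)=\Big\{\omega_0:\ G_i\in\bigcup_{m\in\{0,1\}^M}\mathrm{Bad}(S_0,m,O_i,c)\Big\}.
\]
The matrix $O_{i-1}$ is Haar and independent of $G_i$, so $O_i=R(G_i)O_{i-1}$ is also independent of $G_i$. Conditioning on $O_i$ and using Lemma~\ref{lem:moment}, we get
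\[
\PP(\omega_0\in E(S_0,c))\le2^Me^{-r^2}\le e^{-d}\le e^{-J}.
\]
The masking property of $(S,w_v)$, with the shift $e_{i-1}$, now yields $\PP(G_i\in\mathrm{Bad}(Y_i))\le p$. This is the only place where the memory bound is used. By Lemma~\ref{lem:norm}, we also have $\PP(\|G_i\|>3\sqrt d)\le e^{-d/2}\le p$.

For a fixed matrix $G$, define a family $\cL_G$ as follows. Given $(S_0,m,O,c)$, let $Y=(S_0,m,R(G)O,c)$. Set
\[
\cL_G(S_0,m,O,c)=\BB^D\cap C(G)\,\cS_Y[G]
\]
if $\|G\|\le3\sqrt d$ and $G\notin\mathrm{Bad}(Y)$, and let the set be empty otherwise. When $\|G\|\le3\sqrt d$,
\[
\log\det C(G)\le\tfrac12D\delta^2\|G\|^2\le\lambda/\ell.
\]
So every set in $\cL_G$ has measure at most $2e^{r+\lambda/\ell}V$.

Outside the two exceptional events above, $(u_i,G_iu_i)\in\cS_{Y_i}$ implies
\[
u_{i-1}=C(G_i)u_i\in\cL_{G_i}(S,m_{i-1},O_{i-1},c_{i-1}).
\]
The matrix $G_i$ is independent of $(u_{i-1},S,m_{i-1},O_{i-1},c_{i-1})$. Conditioning on $G_i$ therefore bounds the probability of the last event by $\pi_{i-1}(2e^{r+\lambda/\ell}V)$. This proves \eqref{eq:transfer}.

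\medskip\noindent\textbf{Step 3: The residual stays hidden.}
Let $V_i=\exp(-J-2\lambda i/\ell)$, which is at least $e^{-D}$ for $0\le i\le\ell$. By \eqref{eq:star},
\begin{equation}\label{eq:volumes}
2e^{r+\lambda/\ell}(100d)^rV_i\le(600d)^re^{\lambda/\ell}V_i\le V_{i-1}.
\end{equation}
We show that
\begin{equation}\label{eq:hidden}
\pi_i(V_i)\le(2i+1)p\qquad(0\le i\le\ell).
\end{equation}
For $i=0$, recall that $m_0$ is part of $S$ and that $u_0$ is independent of $O_0$. With the values of $S$ and $c_0$ replaced by constants, the event $u_0\in\cL(S,m_0,O_0,c_0)$ has probability at most $V_0=e^{-J}$ over $\omega_0$. Masking with the shift $e_0$ gives $\pi_0(V_0)\le p$.

Let $i\ge1$, and let $\cL$ be a family of sets of measure at most $V_i$. Let $\zeta_i$ be the randomness drawn inside the subtree of $vi$. It is independent of $(Y_i,u_i,G_i)$, so we may fix its value. By \eqref{eq:update}, both $c_i$ and $w_{vi}$ are functions of $(Y_i,G_iu_i)$. The matrix $U_{vi}$ is a function of $Y_i$. By locality, $m_i$ is then a function of $(Y_i,G_iu_i)$ as well. So we can write $\cL(S,m_i,O_i,c_i)=\cL'(Y_i,G_iu_i)$ for a family $\cL'$ of sets of measure at most $V_i$.

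By Lemma~\ref{lem:thin}(i), each set $\cS_Y=\{(u,s):u\in\cL'(Y,s)\}$ is $(100d)^rV_i$-thin. By \eqref{eq:transfer} and \eqref{eq:volumes}, the probability that $u_i$ lies in the given set is at most $\pi_{i-1}(V_{i-1})+2p$. Averaging over $\zeta_i$ and taking the supremum over $\cL$ proves \eqref{eq:hidden} by induction on $i$.

\medskip\noindent\textbf{Step 4: Each child is masking.}
Fix $i\in[\ell]$. Let $\omega$ be a random element with a shift $e(\omega)$ of norm at most $\rho_{j+1}$, and let $E(\cdot,\cdot)$ be a family of sets of probability at most $e^{-J-4\lambda}$. Masking depends only on joint laws, so we may take $\omega$ to be independent of all the variables above. Put $f(\omega)=-e(\omega)/(\rho\delta)$. Then
\[
\|f(\omega)\|\le\frac{\rho_{j+1}}{\rho_j\delta}=\frac{3\eta\sqrt D}{34\sqrt2}\le\frac\lambda{16\sqrt d}.
\]
By \eqref{eq:update},
\[
w_{vi}+e(\omega)=\Pi O_ic_{i-1}-\rho\delta\big(G_iu_i+f(\omega)\big).
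\]
Both $S_{vi}=(U_{vi},m_{i-1})$ and $\Pi O_ic_{i-1}$ are functions of $Y_i$. Hence
\[
E(S_{vi},w_{vi}+e(\omega))=E_{Y_i}(G_iu_i+f(\omega))
\]
for a family $E_Y(\cdot)$ of sets of probability at most $e^{-J-4\lambda}$. Let $h_Y(s)=\PP(\omega\in E_Y(s+f(\omega)))$. By Lemma~\ref{lem:thin}(ii), the set $\BB^D\times\{h_Y>e^{-\lambda}\}$ is $e^{-J-2\lambda}$-thin, and therefore $V_i$-thin. Using \eqref{eq:transfer}, \eqref{eq:volumes} and \eqref{eq:hidden}, we obtain
\begin{align*}
\PP\big(\omega\in E(S_{vi},w_{vi}+e(\omega))\big)&=\EE\,h_{Y_i}(G_iu_i)
\le e^{-\lambda}+\PP\big(h_{Y_i}(G_iu_i)>e^{-\lambda}\big)\\
&\le p+\pi_{i-1}(V_{i-1})+2p\le(2\ell+2)p\le4\ell p.
\end{align*}
So $(S_{vi},w_{vi})$ is $(\rho_{j+1},J+4\lambda,4\ell p)$-masking, which completes the induction on the depth.

At a leaf, \eqref{eq:facts} gives $(4L+2)\lambda\le D/32$ and $(4\ell)^Le^{-\lambda}\le e^{4\ell L-6\ell L}\le1/2$.
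\end{proof}

\subsection{Proof of Lemma~\ref{lem:leaf}}\label{app:leaf}

\begin{proof}
Fix a leaf $v$. Let $\omega$ consist of $\xi=\xi_v$ and the uniform variables that generate the feedback in this leaf. It is independent of $(S_v,w_v)$.

For fixed $S_0=(U,m)$ and $c$, consider the following run of $N$ rounds. The learner starts in state $m$. The action sets are built from $(U,c)$ in place of $(U_v,c_v)$. The feedback is generated from the rewards $\epsilon\la\xi,x\ra/6$. This run is a function of $\omega$. By \eqref{eq:gap}, it is the actual run when $(S_0,c)=(S_v,c_v)$.

Let $x_t^1,x_t^2$ be the coefficient vectors of the actions played. They are functions of $y_1,\dots,y_{t-1}$. Let $D'=bk'$, so that $D'\ge D/2$. For $a\in[D']$, let $\bar x_a\in[-1,1]$ be the average of $\sqrt{k'}(x_{t,a}^1+x_{t,a}^2)/2$ over the rounds of the block containing $a$. The regret of the run equals
\begin{equation}\label{eq:leafregret}
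\frac Nb\cdot\frac\epsilon{6\sqrt{k'}}\sum_{a=1}^{D'}(1-\bar x_a\xi_a).
\end{equation}
Let $E(S_0,c)$ be the set of $\omega$ for which $\sum_{a\le D'}\bar x_a\xi_a>D'/2$. We bound its probability by a change of measure.

For $\vartheta\in\sqrt D\,\BB^D$, let $q_t(y\mid\vartheta)$ be the probability of feedback $y$ in round $t$ when $\xi$ is replaced by $\vartheta$. For comparisons and for rewards, respectively,
\[
q_t(y\mid\vartheta)=\mu\Big(\frac{y\epsilon}6\la\vartheta,x_t^1-x_t^2\ra\Big),\qquad
q_t(y\mid\vartheta)=\frac12\Big(1+\frac{y\epsilon}6\la\vartheta,x_t^1\ra\Big).
\]
In both cases $-\log q_t(y\mid\cdot)$ is convex and $(\epsilon/3)$-Lipschitz on this ball, where the second case uses $\epsilon\sqrt D\le1$. Lemma~\ref{lem:ogd} provides points $\vartheta_t$ that depend only on $y_1,\dots,y_{t-1}$ and satisfy, for all $\xi$ and all feedback sequences,
\[
\prod_{t=1}^Nq_t(y_t\mid\xi)\le e^{\epsilon\sqrt{DN}/3}\prod_{t=1}^Nq_t(y_t\mid\vartheta_t)\le e^{D/32}\prod_{t=1}^Nq_t(y_t\mid\vartheta_t).
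\]
The last product is a probability distribution on feedback sequences that does not depend on $\xi$. Under it, $\bar x$ is independent of $\xi$, and Hoeffding's inequality bounds the probability of $\sum_a\bar x_a\xi_a>D'/2$ by $e^{-D'/8}\le e^{-D/16}$. Hence $\PP(\omega\in E(S_0,c))\le e^{-D/32}$.

The shift $-\epsilon\xi$ has norm at most $\rho_L$, and $c_v=w_v-\epsilon\xi$. So Lemma~\ref{lem:masking} gives $\PP(\omega\in E(S_v,c_v))\le1/2$. Outside this event, \eqref{eq:leafregret} is at least $N\epsilon\sqrt{k'}/12$. Since regret is nonnegative, the lemma follows.
\end{proof}

\section{Proof of Lemmas~\ref{lem:moment} and~\ref{lem:thin}}\label{app:thin}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $u^{(1)},\dots,u^{(r)}$ be drawn from $\nu$, independently of each other and of $G$. Let $W_i$ be the span of the first $i$ of them, with $W_0=\{0\}$. Define the events
\[
F_i=\big\{\|GP_{W_i}\|\le3\sqrt d\ \text{ and }\ (u^{(a)},Gu^{(a)})\in\cS\text{ for all }a\le i\big\}.
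\]
Then $\PP(F_0)=1$ and $F_i\subset F_{i-1}$.

Condition on $u^{(1)},\dots,u^{(i-1)}$ and on $H=GP_W$, where $W=W_{i-1}$. These determine whether $F_{i-1}$ occurs. The matrix $GP_W^\perp$ is independent of $H$. So the conditional law of $(u^{(i)},Gu^{(i)})$ is that of $(u,HP_Wu+\|P_W^\perp u\|g)$ in Definition~\ref{def:thin}. On $F_{i-1}$, we have $\|H\|\le3\sqrt d$, and $\dim W<r\le D/2$. By thinness and Lemma~\ref{lem:slab}, the conditional probability of $F_i$ is at most $V+e^{-D}\le2V$. Therefore
\[
\EE\big[\ind\{\|G\|\le3\sqrt d\}\,\nu(\cS[G])^r\big]\le\PP(F_r)\le(2V)^r.
\]
By Markov's inequality, the probability in the lemma is at most $(2V)^r/(2e^rV)^r=e^{-r^2}$.
\end{proof}

Below, $\varphi_\sigma$ denotes the density of $\mathcal N(0,\sigma^2I_n)$.

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
(i) Fix $W$ and $H$ as in Definition~\ref{def:thin}. Let $Q$ be the ball of radius $3\sqrt d$ in the subspace $HW$, which has dimension at most $r-1$. Define
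\[
\Phi(s)=\sup\{\varphi_\sigma(s-q):q\in Q,\ 1/16\le\sigma\le1\}.
\]
The probability in Definition~\ref{def:thin} is at most
\[
\iint\ind\{u\in\cL(s)\}\,\Phi(s)\,\nu(\mathrm du)\,\mathrm ds\le V\int\Phi(s)\,\mathrm ds.
\]
By the usual volume argument, $Q$ has a net of radius $1/(16\sqrt d)$ with at most $(1+96d)^{r-1}$ points. There are at most $4d$ numbers $\sigma'\in[1/16,1]$ of the form $e^{-a/d}$ with integer $a$. For each $\sigma\in[1/16,1]$, one of them satisfies $\sigma\le\sigma'\le e^{1/d}\sigma$, and then $\varphi_\sigma\le(\sigma'/\sigma)^n\varphi_{\sigma'}\le e\,\varphi_{\sigma'}$.

For each net point and each $\sigma'$, Lemma~\ref{lem:envelope} shows that the supremum of $\varphi_{\sigma'}(s-q)$ over all $q$ within $1/(16\sqrt d)$ of that point has integral at most $e$. Summing gives
\[
\int\Phi(s)\,\mathrm ds\le4de^2(1+96d)^{r-1}\le(100d)^r.
\]

(ii) For every $q\in\RR^n$ and $\sigma\ge1/16$, a change of variables and Lemma~\ref{lem:envelope} give
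\begin{align*}
\int h(s)\varphi_\sigma(s-q)\,\mathrm ds&=\EE\int\ind\{\omega\in E(c)\}\,\varphi_\sigma(c-f(\omega)-q)\,\mathrm dc\\
&\le V\int\sup_{\|x\|\le\lambda/(16\sqrt d)}\varphi_\sigma(c-x-q)\,\mathrm dc\le e^\lambda V.
\end{align*}
By Markov's inequality, $\{h>e^{-\lambda}\}$ has measure at most $e^{2\lambda}V$ under every such Gaussian. Conditioning on $u$ in Definition~\ref{def:thin} completes the proof.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:envelope}
If $n\le d$, $\sigma\ge1/16$ and $a>0$, then $\int_{\RR^n}\sup_{\|x\|\le a}\varphi_\sigma(s-x)\,\mathrm ds\le e^{16a\sqrt d}$.
\end{lemma}
\begin{proof}
For $\tau>0$, we have $\|s\|^2\le(1+\tau)\|s-x\|^2+(1+1/\tau)\|x\|^2$. So $\|s-x\|^2\ge\|s\|^2/(1+\tau)-a^2/\tau$. The integral is therefore at most
\[
(1+\tau)^{n/2}\exp\Big(\frac{a^2}{2\tau\sigma^2}\Big)\le\exp\Big(\frac{\tau n}2+\frac{a^2}{2\tau\sigma^2}\Big).
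\]
Choosing $\tau=a/(\sigma\sqrt n)$ gives $e^{a\sqrt n/\sigma}$.
\end{proof}

\begin{lemma}\label{lem:slab}
If $W\subset\RR^D$ has dimension at most $D/2$, then $\nu\{u:\|P_W^\perp u\|<1/16\}\le e^{-D}$.
\end{lemma}
\begin{proof}
The map $P_W+16P_W^\perp$ has determinant at least $16^{D/2}$ and sends this set into $\sqrt2\,\BB^D$. So the measure of the set is at most $8^{-D/2}\le e^{-D}$.
\end{proof}

\begin{lemma}[\citealp{davidson2001}]\label{lem:norm}
If $G\in\RR^{n\times D}$ has independent standard Gaussian entries, then $\PP(\|G\|>\sqrt n+\sqrt D+t)\le e^{-t^2/2}$ for all $t\ge0$.
\end{lemma}

\begin{lemma}[Online gradient descent, \citealp{zinkevich2003}]\label{lem:ogd}
Let $f_1,\dots,f_N$ be differentiable convex functions on $a\BB^D$ with gradients of norm at most $\Lambda$. Projected gradient descent, started at the origin with step size $a/(\Lambda\sqrt N)$, produces points $\vartheta_t$ that depend only on $f_1,\dots,f_{t-1}$ and satisfy
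\[
\sum_{t=1}^N\big(f_t(\vartheta_t)-f_t(\vartheta)\big)\le a\Lambda\sqrt N\qquad\text{for all }\vartheta\in a\BB^D.
\]
\end{lemma}

\end{document}
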